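\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf A Short Proof of Asymptotic Normality under Noncompliance and Unknown Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hoshino and Yanagi's asymptotic normality theorem for estimators of direct and indirect effects in network experiments with noncompliance.
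We reveal the instruments one at a time and multiply each squared martingale increment by an independent fair coin with values $0$ and $2$.
A single concentration estimate for the resulting sum yields both conditions of the martingale central limit theorem.
The proof uses no Stein equation, no $\psi$-dependence, and no limit theorem for networks, and it shows that several of the original rate conditions are unnecessary.
One index in the original hypotheses must be corrected: we give a counterexample to the printed statement, and prove the theorem with the neighborhood radius that the original argument also requires.
\end{abstract}

\noindent{\it Keywords:} approximate neighborhood interference, central limit theorem, Doob martingale, instrumental variables, quadratic variation.

\section{Introduction}

In an experiment on a network, one person's assignment may change both the treatment choices and the outcomes of others.
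\cite{hy}, henceforth HY, study this situation without specifying the form of the spillovers.
Their main results, Theorems 4.2 and 4.4, state that estimators of the intention-to-treat effects, and Wald estimators of the effects for compliers, are asymptotically normal when interference fades with network distance.

Their proof establishes $\psi$-dependence of the summands, appeals to the proof of the central limit theorem (CLT) of \cite{kms}, and expands the Wald ratio.
Most of the work lies in the middle step.
It requires Stein's method, covariance inequalities for nonlinear functions of the summands, and separate bounds for sums over triples and over quadruples of units.

We replace the first two steps with one estimate.
Let $\xi_1,\dots,\xi_n$ be the martingale increments of the standardized sum as the instruments are revealed.
Let $\eta_1,\dots,\eta_n$ be independent fair coins with values $0$ and $2$, and put $Q=\sum_u\eta_u\xi_u^2$.
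Averaging over the coins gives
\begin{align}\label{eq:idea}
\E\Big|\sum_u\xi_u^2-1\Big|\le\E|Q-1|,
\qquad
\E\max_u\xi_u^2\le\E|Q-1|.
\end{align}
Normality therefore follows from $\E|Q-1|\to0$.
Now $Q$ is a sum over pairs of units: distant pairs contribute little, and Chebyshev's inequality handles the close ones.
Triples never appear, so the assumption that controls them can be dropped.
We include the few lines that lead from \eqref{eq:idea} to normality.
Beyond elementary probability, the only result we import is Burkholder's square function inequality.

The statement needs one correction.
HY treat the balls of radius $\lfloor s/2\rfloor$ around two units at distance $s$ as disjoint, but for even $s$ these balls meet.
Example \ref{ex:counter} shows that the theorem, read literally, is false for this reason.
We use the radius $\lfloor(s-1)/2\rfloor$, the largest for which the balls are disjoint.
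With this correction we obtain every conclusion of HY's Theorems 4.1--4.4, under weaker rate conditions (Remark \ref{rem:compare}).

\paragraph{Related literature}
Approximate neighborhood interference (ANI) is due to \cite{leung}, who also derives normality from \cite{kms}; \cite{chin} gives an earlier treatment of weak interference by Stein's method.
Separating close from distant pairs is standard (e.g., \citealp{bolthausen}), and our count of quadruples in \eqref{eq:count} is that of \cite{kms}.

Revealing independent inputs and applying the theorem of \cite{mcleish} is a well-known strategy (\citealp{kesten}; \citealp{penrose}; see also \citealp{janson}).
Its closest uses are by \cite{jiang} and \cite{loomba}.
The former impose separate conditions on first- and second-order functional dependence measures.
The latter, in a setting with interference, state their conditions directly on the martingale increments.
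Neither works with HY's conditions, which count only units of the target sub-population, although there is an increment for every unit in the network.
Our contribution is the use of the coins, together with an estimate that never examines an individual increment.
For the Wald ratio we use the adjusted outcome familiar from \cite{ar}.

\paragraph{Paper organization}
Section \ref{sec:model} fixes the model, and Section \ref{sec:id} recalls the estimands.
Section \ref{sec:est} states the limit theorems.
They are proved in Appendix \ref{app:proofs} from three lemmas in Appendix \ref{app:lemmas}.

\section{Model}\label{sec:model}

Units $1,\dots,n$ form an undirected network with path distance $\ell$, which is infinite between components.
The only random object is the vector $\bm Z\in\{0,1\}^n$ of instruments.
It determines the treatments $D_i=D_i(\bm Z)\in\{0,1\}$ and the outcomes $Y_i=y_i(\bm Z)$.
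Effects are averaged over a nonrandom set $S$ of $N$ units.
All of these objects may change with $n$, and $C$ denotes constants that do not.

Fix an integer $K\ge1$ and let $\mathcal E_i\coloneqq\{j:1\le\ell(i,j)\le K\}$.
The instrumental exposure $T_i$ is any function of $(Z_j)_{j\in\mathcal E_i}$; it need not describe the true spillovers.
Given an exposure value $t$, we treat two cases together.
In the \emph{direct case}, $J_i\coloneqq\{i\}$.
In the \emph{indirect case}, $J_i\coloneqq\mathcal E_i$ and $T_i\equiv t$.
In both, put
\begin{align*}
R_i\coloneqq\sum_{j\in J_i}Y_j,
\qquad
I_i(z)\coloneqq\bm1\{Z_i=z,\ T_i=t\},\quad z\in\{0,1\}.
\end{align*}

\begin{assumption}[Design]\label{as:design}
(i) $Z_1,\dots,Z_n$ are independent.
(ii) $p_z\coloneqq\E I_i(z)$ is the same for all $i\in S$ and is bounded away from zero.
(iii) $N\to\infty$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
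$|J_i|\le C$ and $|Y_j|\le C$ for all $i\in S$ and $j\in J_i$.\footnote{HY write the outcome bound for units of $S$. For indirect effects they apply it to the units of $\mathcal E_i$ (see the proof of their Lemma B.6), and we read it in the same way.}
\end{assumption}

\section{Identification}\label{sec:id}

For an array $F=(F_i)_{i\in S}$ of functions of $\bm Z$, define
\begin{align*}
\mu_z(F)\coloneqq\frac1N\sum_{i\in S}\E[F_i\mid I_i(z)=1],
\qquad
\tau(F)\coloneqq\mu_1(F)-\mu_0(F).
\end{align*}
Let $\nabla F_i$ be the change in $F_i$ when $Z_i$ is switched from $0$ to $1$ and the other instruments are held fixed.
With the complier indicator $\mathcal C_i\coloneqq\bm1\{\nabla D_i=1\}$, the effect for compliers is
\begin{align*}
\lambda\coloneqq\frac{\sum_{i\in S}\E[\mathcal C_i\nabla R_i\mid T_i=t]}{\sum_{i\in S}\E[\mathcal C_i\mid T_i=t]}.
\end{align*}
In HY's notation, $(\tau(R),\tau(D),\lambda)$ is $(\mathrm{ADEY}_S(t),\mathrm{ADED}_S(t),\mathrm{LADE}_S(t))$ in the direct case and $(\mathrm{AIEY}_S,\mathrm{ADED}_S,\mathrm{LAIE}_S)$ in the indirect case.

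\begin{assumption}[Relevance, monotonicity, restricted interference]\label{as:iv}
(i) $N^{-1}\sum_{i\in S}\E[\mathcal C_i\mid T_i=t]\ge c_0$ for a constant $c_0>0$.
For each $i\in S$, almost surely on $\{T_i=t\}$, (ii) $\nabla D_i\ge0$, and (iii) $\nabla D_i=0$ implies $\nabla R_i=0$.
\end{assumption}

The next result and its argument are HY's (Theorems 3.1 and 3.2), following \cite{ia} and \cite{imai}. We include them to keep the paper self-contained.

\begin{proposition}\label{prop:id}
Under Assumptions \ref{as:design}(i) and \ref{as:iv}, $\tau(D)\ge c_0$ and $\lambda=\tau(R)/\tau(D)$.
\end{proposition}

\section{Estimation and Asymptotic Theory}\label{sec:est}

\subsection{Estimators}

With $\hat p_z\coloneqq N^{-1}\sum_{i\in S}I_i(z)$, HY's estimators are $\hat\tau(R)$, $\hat\tau(D)$, and $\hat\lambda$, where
\begin{align*}
\hat\tau(F)\coloneqq\frac1N\sum_{i\in S}F_i\left[\frac{I_i(1)}{\hat p_1}-\frac{I_i(0)}{\hat p_0}\right],
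\qquad
\hat\lambda\coloneqq\frac{\hat\tau(R)}{\hat\tau(D)}.
\end{align*}
They may be defined arbitrarily when a denominator vanishes.
Set
\begin{align*}
V_i(F)\coloneqq\frac{I_i(1)[F_i-\mu_1(F)]}{p_1}-\frac{I_i(0)[F_i-\mu_0(F)]}{p_0},
\qquad
\sigma(F)^2\coloneqq\Var\Big[\frac1{\sqrt N}\sum_{i\in S}V_i(F)\Big].
\end{align*}
HY standardize the three estimators by $\sigma(R)$, $\sigma(D)$, and $\sigma_\lambda\coloneqq\sigma(R-\lambda D)/\tau(D)$.
The last expression agrees with theirs because $V_i(F)$ is linear in $F$.

\subsection{Asymptotic properties}

Let $\bm Z^{i,r}$ be obtained from $\bm Z$ by independently redrawing all $Z_u$ with $\ell(i,u)>r$, and define
\begin{align*}
\theta_{n,r}\coloneqq\max_{i\in S}\max\Big\{\E|D_i(\bm Z)-D_i(\bm Z^{i,r})|,\ \max_{j\in J_i}\E|y_j(\bm Z)-y_j(\bm Z^{i,r})|\Big\}.
\end{align*}
Here and below, a maximum over the empty set is zero.

\begin{assumption}[ANI]\label{as:ani}
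$\sup_n\theta_{n,r}\to0$ as $r\to\infty$.
\end{assumption}

Dependence at distance $s$ is measured by
\begin{align}\label{eq:rho}
\rho_s\coloneqq
\begin{cases}
1&\text{if }s\le2K,\\
\theta_{n,\lfloor(s-1)/2\rfloor}&\text{if }s>2K.
\end{cases}
\end{align}
The network enters through the following quantities.
Let $S(i,s)$ and $S^\partial(i,s)$ be the sets of units of $S$ at distance at most $s$ and exactly $s$ from $i$, so that $S(i,-1)=\varnothing$. Put
\begin{align*}
M(s;k)&\coloneqq\frac1N\sum_{i\in S}|S^\partial(i,s)|^k,
\qquad
\Delta(s,m;k)\coloneqq\frac1N\sum_{i\in S}\max_{j\in S^\partial(i,s)}|S(i,m)\setminus S(j,s-1)|^k,\\
c(s,m;k)&\coloneqq\inf_{\alpha>1}\Delta(s,m;k\alpha)^{1/\alpha}\,M\big(s;\tfrac{\alpha}{\alpha-1}\big)^{1-1/\alpha}.
\end{align*}

\begin{assumption}[Weak dependence for consistency]\label{as:lln}
(i) $\max_{1\le s\le2K}M(s;1)=O(1)$.
(ii) $\sum_{s=1}^{n-1}M(s;1)\rho_s=o(N)$.
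\end{assumption}

\begin{theorem}\label{thm:lln}
Under Assumptions \ref{as:design}, \ref{as:bounded}, \ref{as:ani}, and \ref{as:lln}, $\hat\tau(F)-\tau(F)\stackrel p\to0$ for $F\in\{R,D\}$.
If Assumption \ref{as:iv} also holds, then $\hat\lambda-\lambda\stackrel p\to0$.
\end{theorem}

The last assumption concerns a given positive sequence $\sigma=\sigma_n$.

\begin{assumption}[Weak dependence for normality]\label{as:clt}
We have $1/\sigma=O(1)$, and there are integers $m=m_n\ge0$ and a constant $\varepsilon\in(0,1)$ such that
\begin{align}\label{eq:rates}
\delta_1\coloneqq\frac1{N\sigma^4}\sum_{s=0}^{n-1}c(s,m;2)\rho_s^{1-\varepsilon}\to0,
\qquad
\delta_2\coloneqq\frac N{\sigma^2}\rho_m^{1-\varepsilon}\to0.
\end{align}
\end{assumption}

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:design}, \ref{as:bounded}, \ref{as:ani}, and \ref{as:lln} hold, in either the direct or the indirect case.

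(i) If $F\in\{R,D\}$ and Assumption \ref{as:clt} holds with $\sigma=\sigma(F)$, then
\begin{align*}
\sqrt N\,[\hat\tau(F)-\tau(F)]/\sigma(F)\stackrel d\to\mathrm{Normal}(0,1).
\end{align*}

(ii) If Assumption \ref{as:iv} holds, and Assumption \ref{as:clt} holds with $\sigma=\sigma_\lambda$, then
\begin{align*}
\sqrt N\,(\hat\lambda-\lambda)/\sigma_\lambda\stackrel d\to\mathrm{Normal}(0,1).
\end{align*}
\end{theorem}

\begin{remark}[Conditions that are no longer needed]\label{rem:compare}
HY's Assumptions 4.7 and 4.10, with the coefficient \eqref{eq:rho}, require
\begin{align}\label{eq:hy}
\frac1{N^{k/2}\sigma^{2+k}}\sum_{s=0}^{n-1}c(s,m;k)\rho_s^{1-\varepsilon}\to0,
\qquad
\frac{N^{k/2}}{\sigma^k}\rho_m^{1-\varepsilon}\to0
\end{align}
for $k=1,2$ and for all three standard deviations.
We use only $k=2$, and only for the estimator under consideration.
We also dispense with the conditions $\sigma(R)\sigma(D)=o(\sqrt N\sigma_\lambda)$ and $\sigma(D)^2=o(\sqrt N\sigma_\lambda)$ in their equation (4.3).
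\end{remark}

\begin{remark}[The radius]\label{rem:radius}
For $s>2K$, HY follow \citet[Theorem 1]{leung} and print $\tilde\theta_s=\theta_{n,\lfloor s/2\rfloor}$ where we have $\rho_s$.
The two agree for odd $s$.
For even $s$, the independence asserted in the proof of HY's Lemma B.3 needs the smaller radius; compare \citet[Proposition 2.3]{kms}, where radius $r$ goes with distance $2r+1$.
The printed hypotheses imply ours if $\theta_{n,r-1}\le C\theta_{n,r}$ for $r>K$.
They also do so if they hold with $\theta_{n,r}$ replaced by an upper bound $C\beta^r$ or $Cr^{-\gamma}$.
In general the correction cannot be omitted, as the next example shows.
\end{remark}

\begin{example}[Failure of the printed statement]\label{ex:counter}
Attach an even number $N$ of paths $h-i'-i$ to a hub $h$, and let $S$ be the set of endpoints $i$.
Take $K=1$, a constant exposure, and independent $\mathrm{Bernoulli}(1/2)$ instruments.
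Let $D_h=Z_h$, let $D_i=Z_i$ on half of $S$, and let $D_i=Z_iZ_h$ on the other half.
Put $Y_i=Y_{i'}=D_iD_h=Z_iZ_h$, and set all other treatments and outcomes to zero.
The direct and indirect cases coincide, and Assumptions \ref{as:design}, \ref{as:bounded}, \ref{as:iv}, and \ref{as:ani} hold, with $\tau(R)=1/2$, $\tau(D)=3/4$, and $\lambda=2/3$.

Given $Z_h$, the bounded average $N^{-1}\sum_iV_i(F)$ has mean $\pm1/2$, $\pm1/4$, and $\pm1/3$ for $F=R$, $D$, and $R-\lambda D$, respectively.
All three standard deviations thus have exact order $\sqrt N$.
Distinct units of $S$ are at distance $4$, and $\tilde\theta_s=0$ for $s\ge4$.
With $\tilde\theta_s$ in place of $\rho_s$, Assumption \ref{as:lln} therefore holds.
So does \eqref{eq:hy} for $k=1,2$ and any $m_n\ge4$: only $c(0,m;k)=N^k$ contributes, and it gives $O(1/N)$.
Yet $\hat\tau(R)=Z_h$ whenever $\hat p_0\hat p_1>0$, so this estimator is neither consistent nor asymptotically normal.
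\end{example}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:id}}

The exposure $T_i$ is a function of the instruments other than $Z_i$, and these are independent of $Z_i$.
Hence $\tau(F)=N^{-1}\sum_{i\in S}\E[\nabla F_i\mid T_i=t]$.
On $\{T_i=t\}$, Assumption \ref{as:iv} gives $\nabla D_i=\mathcal C_i$ and $\nabla R_i=\mathcal C_i\nabla R_i$. Both claims follow.
\qed

\subsection{Proofs of Theorems \ref{thm:lln} and \ref{thm:clt}}

Let $F$ be any localized array (Definition \ref{def:local}), and put $A_z\coloneqq N^{-1}\sum_{i\in S}I_i(z)[F_i-\mu_z(F)]$.
By Assumption \ref{as:design}(ii), $\E A_z=0$.
By Lemma \ref{lem:local} and Assumption \ref{as:lln}(ii), $A_z=o_P(1)$.
Since $I_i(z)$ and $I_j(z)$ are independent when $\ell(i,j)>2K$, Assumption \ref{as:lln}(i) gives $\Var\hat p_z=O(1/N)$, and so $1/\hat p_z-1/p_z=O_P(N^{-1/2})$.
On the event $\hat p_0\hat p_1>0$, whose probability tends to one,
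\begin{align}\label{eq:linear}
\hat\tau(F)-\tau(F)=\frac{A_1}{\hat p_1}-\frac{A_0}{\hat p_0}
=\frac{A_1}{p_1}-\frac{A_0}{p_0}+o_P(N^{-1/2}).
\end{align}
In particular, $\hat\tau(F)$ is consistent.
The leading term on the right equals $N^{-1}\sum_{i\in S}V_i(F)$ and has mean zero, and $V(F)$ is localized by Lemma \ref{lem:local}.
If Assumption \ref{as:clt} holds for $\sigma(F)$, then Lemma \ref{lem:clt} and $1/\sigma(F)=O(1)$ give
\begin{align}\label{eq:general}
\sqrt N\,[\hat\tau(F)-\tau(F)]/\sigma(F)\stackrel d\to\mathrm{Normal}(0,1).
\end{align}
As $R$ and $D$ are localized, this proves all claims about $\hat\tau(R)$ and $\hat\tau(D)$.

Under Assumption \ref{as:iv}, $c_0\le\tau(D)\le1$ and $\lambda$ is bounded.
Thus $G\coloneqq R-\lambda D$ is localized, $\tau(G)=0$, and $\hat\lambda-\lambda=\hat\tau(G)/\hat\tau(D)\stackrel p\to0$.
Moreover,
\begin{align*}
\frac{\sqrt N(\hat\lambda-\lambda)}{\sigma_\lambda}=\frac{\tau(D)}{\hat\tau(D)}\cdot\frac{\sqrt N\,\hat\tau(G)}{\sigma(G)}.
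\end{align*}
The first factor tends to one in probability.
Assumption \ref{as:clt} passes from $\sigma_\lambda$ to $\sigma(G)=\tau(D)\sigma_\lambda$, so \eqref{eq:general} applies to the second.
\qed

\section{Lemmas}\label{app:lemmas}

Assumptions \ref{as:design}, \ref{as:bounded}, and \ref{as:ani} are in force throughout.

\subsection{Lemma for Theorem \ref{thm:lln}}

Let $B_i^s\coloneqq\{u:\ell(i,u)<s/2\}$ and $F_i^s\coloneqq\E[F_i\mid (Z_u)_{u\in B_i^s}]$.
If $\ell(i,j)\ge s$, then $B_i^s$ and $B_j^s$ are disjoint.

\begin{definition}[Localized array]\label{def:local}
An array $F$ is \emph{localized} if $|F_i|\le C$ and $\E|F_i-F_i^s|\le C\rho_s$ for all $n$, all $i\in S$, and all integers $s\ge0$.
\end{definition}

We use the following bound twice.
If $X'$ and $U'$ are independent, then $\Cov(X,U)=\Cov(X-X',U)+\Cov(X',U-U')$, and so, for $1/q+1/q'=1$,
\begin{align}\label{eq:cov}
|\Cov(X,U)|\le2\|X-X'\|_q\|U\|_{q'}+2\|X'\|_{q'}\|U-U'\|_q.
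\end{align}

\begin{lemma}\label{lem:local}
(i) $R$, $D$, and bounded constant arrays are localized.
The property is preserved by multiplication by $I_i(z)$ and by linear combination with bounded nonrandom coefficients.
(ii) If $F$ is localized, then $\Var[N^{-1}\sum_{i\in S}F_i]\le CN^{-1}\{1+\sum_{s=1}^{n-1}M(s;1)\rho_s\}$.
\end{lemma}

\begin{proof}
(i) Boundedness settles $s\le2K$.
For $s>2K$, $B_i^s$ is the closed ball of radius $r=\lfloor(s-1)/2\rfloor\ge K$, and $F_i^s=\E[F_i(\bm Z^{i,r})\mid\bm Z]$.
Jensen's inequality gives the claim for $R$ and $D$.
The rest follows from linearity and from $(I_i(z)F_i)^s=I_i(z)F_i^s$.

(ii) If $\ell(i,j)\ge s$, then $F_i^s$ and $F_j^s$ are independent, so \eqref{eq:cov} with $q=1$ gives $|\Cov(F_i,F_j)|\le C\rho_s$.
Take $s=\ell(i,j)$ and sum over $i,j$.
Pairs at infinite distance contribute nothing, as we see by letting $s\to\infty$ and using Assumption \ref{as:ani}.
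\end{proof}

\subsection{Lemmas for Theorem \ref{thm:clt}}

Let $\eta_1,\dots,\eta_n$ be uniform on $\{0,2\}$, independent of one another and of $\bm Z$.
For functions $f,g$ of $\bm Z$, define
\begin{align*}
d_uf\coloneqq\E[f\mid Z_1,\dots,Z_u]-\E[f\mid Z_1,\dots,Z_{u-1}],
\qquad
[f,g]\coloneqq\sum_{u=1}^n\eta_u\,(d_uf)(d_ug).
\end{align*}
This bracket is symmetric and bilinear, and $[f,f]$ has mean $\Var f$.
We need two further properties.

\emph{Locality.}
If $f$ depends only on $(Z_u)_{u\in H}$, then by independence so does each $d_uf$, and $d_uf=0$ for $u\notin H$.
If also $g$ depends only on $(Z_u)_{u\in H'}$, then $[f,g]$ is a function of $(Z_u,\eta_u)_{u\in H\cup H'}$, and it vanishes when $H\cap H'=\varnothing$.

\emph{Size.}
Burkholder's inequality states that, for $1<a<\infty$, every martingale difference sequence satisfies $\|(\sum_u\xi_u^2)^{1/2}\|_a\le C_a\|\sum_u\xi_u\|_a$, with $C_a$ depending only on $a$ (\citealp{burkholder}; \citealp[Theorem 2.10]{hall}).
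By Cauchy--Schwarz, $|[f,g]|\le2(\sum_u(d_uf)^2)^{1/2}(\sum_u(d_ug)^2)^{1/2}$.
Apply H\"older's inequality with $1/q=1/a+1/b$, and then Burkholder's inequality to each factor:
\begin{align}\label{eq:size}
\|[f,g]\|_q\le C_{q,a}\|f\|_a\|g\|_\infty
\qquad\text{for }1\le q<a<\infty.
\end{align}

\begin{lemma}\label{lem:coins}
Let $W=W_n$ be a function of $\bm Z$ with mean zero, and let $Q\coloneqq[W,W]$.
If $\E|Q-1|\to0$, then $W\stackrel d\to\mathrm{Normal}(0,1)$.
\end{lemma}

\begin{proof}
Put $\xi_u\coloneqq d_uW$.
Since $\E\eta_u=1$ and $\E[(\eta_u-1)\eta_v]=\bm1\{u=v\}$,
\begin{align*}
\sum_u\xi_u^2-1=\E[Q-1\mid\bm Z],
\qquad
\xi_u^2=\E[(\eta_u-1)(Q-1)\mid\bm Z]\le\E\big[\,|Q-1|\bigm|\bm Z\big].
\end{align*}
The last bound does not depend on $u$, so \eqref{eq:idea} holds.

The remainder is the argument of \cite{mcleish}.
Fix $x\in\mathbb R$, and let $\Pi$ be the product of the factors $1+\mathrm ix\xi_u$ over those $u$ with $\sum_{v<u}\xi_v^2\le2$.
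Successive conditioning gives $\E\Pi=1$.
Separating the last factor gives $|\Pi|^2\le e^{2x^2}(1+x^2\max_u\xi_u^2)$.
By \eqref{eq:idea}, with probability tending to one the product contains all $n$ factors, and $\sum_u|\xi_u|^3\le\max_u|\xi_u|\sum_u\xi_u^2\stackrel p\to0$.
As $1+\mathrm iy=\exp\{\mathrm iy+y^2/2+O(|y|^3)\}$ near $y=0$, it follows that $\Pi-e^{\mathrm ixW+x^2/2}\stackrel p\to0$.
This difference is bounded in $L^2$, so its mean tends to zero.
Thus $\E e^{\mathrm ixW}\to e^{-x^2/2}$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $V$ be localized, and let $\sigma^2\coloneqq\Var[N^{-1/2}\sum_{i\in S}V_i]>0$ satisfy \eqref{eq:rates}.
Then $W\coloneqq(\sigma\sqrt N)^{-1}\sum_{i\in S}(V_i-\E V_i)\stackrel d\to\mathrm{Normal}(0,1)$.
\end{lemma}

\begin{proof}
The indices $i,j,k,l$ range over $S$.
Write $Q_{ij}\coloneqq[V_i,V_j]$ and $Q_{ij}^s\coloneqq[V_i^s,V_j^s]$.
Then $Q=[W,W]=(N\sigma^2)^{-1}\sum_{i,j}Q_{ij}$ has mean one.
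Put $a\coloneqq1/(1-\varepsilon)$, fix $q\in(1,a)$, and let $q'$ be its conjugate exponent.
Since $V$ is localized, $\|V_i-V_i^s\|_a\le C\rho_s^{1-\varepsilon}$.
From \eqref{eq:size} and the identity $Q_{ij}-Q_{ij}^s=[V_i-V_i^s,V_j]+[V_i^s,V_j-V_j^s]$, we obtain
\begin{align}\label{eq:approx}
\|Q_{ij}-Q_{ij}^s\|_q\le C\rho_s^{1-\varepsilon},
\qquad
\|Q_{ij}\|_{q'}+\|Q_{ij}^s\|_{q'}\le C.
\end{align}

\emph{Distant pairs.}
If $\ell(i,j)>m$, then $Q_{ij}^m=0$ by locality.
Hence \eqref{eq:approx} gives
\begin{align}\label{eq:far}
\E\Big|\sum_{\ell(i,j)>m}Q_{ij}\Big|\le CN^2\rho_m^{1-\varepsilon}.
\end{align}

\emph{Close pairs.}
If the sets $\{i,j\}$ and $\{k,l\}$ are at distance at least $s$, then $Q_{ij}^s$ and $Q_{kl}^s$ are independent by locality.
By \eqref{eq:cov} and \eqref{eq:approx}, $|\Cov(Q_{ij},Q_{kl})|\le C\rho_s^{1-\varepsilon}$; at infinite distance the covariance is again zero.

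Let $h_s$ count the quadruples with $\ell(i,j)\le m$ and $\ell(k,l)\le m$ for which the two sets are at distance exactly $s$.
At the cost of a factor $4$, assume that this distance is attained by $i$ and $k$.
Then $j\in S(i,m)\setminus S(k,s-1)$, a set whose size we call $g_{ik}$, and likewise $l$ has at most $g_{ki}$ possible values.
Using $2g_{ik}g_{ki}\le g_{ik}^2+g_{ki}^2$ and then H\"older's inequality,
\begin{align}\label{eq:count}
h_s\le4\sum_{\ell(i,k)=s}g_{ik}^2
\le4\sum_i|S^\partial(i,s)|\max_{k\in S^\partial(i,s)}g_{ik}^2
\le4N\,c(s,m;2).
\end{align}
Therefore
\begin{align}\label{eq:near}
\Var\Big[\sum_{\ell(i,j)\le m}Q_{ij}\Big]\le CN\sum_{s=0}^{n-1}c(s,m;2)\rho_s^{1-\varepsilon}.
\end{align}

Center the sums in \eqref{eq:far} and \eqref{eq:near} and divide them by $N\sigma^2$.
They add up to $Q-1$, so
\begin{align*}
\E|Q-1|\le C\big(\delta_1^{1/2}+\delta_2\big)\to0,
\end{align*}
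and Lemma \ref{lem:coins} applies.
\end{proof}

\end{document}
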